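# Upper and lower bounds on proximal and subgradient calls for nonconvex composite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $F=f+h$, where $f$ is an average of $n$ nonconvex functions whose gradients are $\nu$-Hölder with constant $L$, $h$ is convex and $\chi$-Lipschitz, and the initial gap is at most $\Delta$. The aim is to reduce the expected squared norm of the gradient mapping with metric $\beta I$ to a small $\epsilon$. Put $L_\epsilon=L^{1/\nu}\epsilon^{-(1-\nu)/(2\nu)}$ and
$$\mathcal T=\min\{L_\epsilon\Delta/\epsilon,\ \beta\chi\Delta/\epsilon^{3/2}+\chi^2/\epsilon\}.$$
We give a variance-reduced method that needs either $\mathcal O(\mathcal T)$ proximal calls or $\mathcal O(\chi^2\epsilon^{-1}(\mathcal T+\log^3(2+\beta/L_\epsilon)))$ subgradients of $h$. It improves the complexity theorems of Wang and Zhang for inexact proximal stochastic second-order methods. We also prove that, if $\nu=1$ or $\beta\ge L_\epsilon$, every randomized algorithm in sufficiently high dimension that uses $Q_p$ proximal calls and $Q_s$ subgradients needs $Q_p+\epsilon Q_s/\chi^2=\Omega(\mathcal T)$. This holds for any finite budget of gradients of $f$ and for arbitrary positive definite matrices in the proximal subproblems. In the remaining range we prove a weaker lower bound.

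**Keywords:** nonconvex composite optimization, inexact proximal step, variable metric, weakly smooth function, variance reduction, oracle lower bound

**Mathematics Subject Classification:** 65K05, 90C26, 90C60

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}$$
where the $f_i$ are differentiable and $h:\mathbb R^d\to\mathbb R$ is convex. Proximal methods for (1.1) repeatedly solve
$$\min_y\ \langle g,y-x\rangle+\tfrac12\|y-x\|_B^2+h(y),\tag{1.2}$$
where $g$ estimates $\nabla f(x)$ and $B\succ0$. If $\bar x$ solves (1.2), set
$$\mathcal G(x,g,B)=B(x-\bar x),\qquad \mathcal G_B(x)=\mathcal G(x,\nabla f(x),B),\qquad \mathcal G_\beta=\mathcal G_{\beta I}.$$
A random point $x$ is an *$\epsilon$-solution at scale $\beta$* if $\mathbb E\|\mathcal G_\beta(x)\|^2\le\epsilon$. All rates below refer to this squared accuracy. We count component gradients ($\mathcal{SFO}$), solutions of (1.2) ($\mathcal{PO}$), and subgradients of $h$.

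For Lipschitz gradients, proximal SVRG [17] has $\mathcal{SFO}$ complexity $\mathcal O(n+n^{2/3}/\epsilon)$. Recursive estimators [8, 16] reduce this to $\mathcal O(n+\sqrt n/\epsilon)$, which Peng, Tang and Jia [15] proved optimal even for individually smooth components.

Wang and Zhang [18] introduced the IPSS framework, in which $\kappa I\preceq B\preceq\bar\kappa I$ varies and (1.2) is solved inexactly. Their Theorem 3.1 yields $\mathcal O(n+n^{2/3}\bar\kappa^2/(\kappa\epsilon))$ component gradients and $\mathcal O(\bar\kappa^2/(\kappa\epsilon))$ subproblems. Their best subgradient count is $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$. Fort and Moulines [9] later obtained the $\sqrt n$ rate with variable metrics.

For $\nu$-Hölder gradients with $\nu<1$, Theorem 4.1 of [18] yields $\mathcal O(n+n^{(1+\nu)/(2+\nu)}\epsilon^{-1/\nu})$ component gradients and $\mathcal O(\epsilon^{-1/\nu})$ subproblems. With full gradients, $\mathcal O(\epsilon^{-(1+\nu)/(2\nu)})$ iterations suffice [10].

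These results leave open how much work on $h$ is necessary. In convex problems the costs of $f$ and $h$ can be separated by sliding [11] or by skipping proximal steps [13]. One might therefore hope to save calls to $h$ by using more gradients or better matrices $B$.

The closest lower bound is due to Li and Pan [12]. They prove that randomized algorithms need $\Omega(\rho G^2\Delta/\epsilon^2)$ first-order queries for $G$-Lipschitz, $\rho$-weakly convex functions, under an exponential upper restriction on $\Delta$. Our subgradient bound has the same form when $\nu=1$ and $\beta\asymp L$. Their model has a single oracle for $F$ and no proximal calls, and for $\nu<1$ our $F$ need not be weakly convex. For constrained problems with Lipschitz gradients, lower bounds of order $1/\epsilon$ appear in [21].

### Contributions

Define
$$L_\epsilon=L^{1/\nu}\epsilon^{-\frac{1-\nu}{2\nu}},\qquad L_{\epsilon,\beta}=\min\Big\{L_\epsilon,\ L\Big(\frac{\beta}{\sqrt\epsilon}\Big)^{1-\nu}\Big\},\qquad 
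\mathcal T(\ell)=\min\Big\{\frac{\ell\Delta}\epsilon,\ \frac{\beta\chi\Delta}{\epsilon^{3/2}}+\frac{\chi^2}\epsilon\Big\}.$$
Let $\omega_n$ equal $n^{1-1/(2\nu)}$ if $\nu>1/2$, $\log^2(2n)$ if $\nu=1/2$, and $1$ if $\nu<1/2$. The following statements hold under assumptions A1 and A2 of Section 2, for small $\epsilon$.

First, an $\epsilon$-solution at any scale $\beta$ can be found with $\mathcal O(n+\omega_nL_\epsilon\Delta/\epsilon)$ component gradients and $\mathcal O(\mathcal T(L_\epsilon))$ proximal calls (Theorem 3.2). The second term in $\mathcal T$ involves neither $L$ nor $\nu$. The table compares the orders for fixed $L,\chi,\Delta$, with $\beta$ at most polynomial in $1/\epsilon$.

| | $\mathcal{SFO}$ | $\mathcal{PO}$ | subgradients in place of $\mathcal{PO}$ |
|---|---|---|---|
| [18], $\nu=1$ | $n+n^{2/3}\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-2}\log^2(1/\epsilon)$ |
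| [18], $\nu<1$ | $n+n^{\frac{1+\nu}{2+\nu}}\epsilon^{-\frac1\nu}$ | $\epsilon^{-\frac1\nu}$ | not given |
| Theorem 3.2 | $n+\omega_n\epsilon^{-\frac{1+\nu}{2\nu}}$ | $\min\{\epsilon^{-\frac{1+\nu}{2\nu}},\beta\epsilon^{-\frac32}+\epsilon^{-1}\}$ | $\mathcal{PO}/\epsilon$ |

Second, and this is our main result, every randomized algorithm in high dimension needs $\Omega(\mathcal T(L_{\epsilon,\beta}))$ calls to $h$, where a subgradient counts as $\epsilon/\chi^2$ of a proximal call (Theorem 4.1). The two bounds match for every $\beta$ when $\nu=1$, and for $\beta\ge L_\epsilon$ when $\nu<1$. The latter range contains the metrics used in [18]. In these ranges, neither additional gradients nor second-order matrices can lower the worst-case cost of $h$.

For $\nu<1$ and $\beta<L_\epsilon$ a gap can remain (Remark 4.1). We claim optimality of the $\mathcal{SFO}$ count only for $\nu=1$.

### Notations and Organizations

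The norm $\|\cdot\|$ is Euclidean, $\|x\|_B^2=x^{\mathsf T}Bx$, and $v_+$ is the positive part of $v$. Vector inequalities are coordinatewise. The constants $c,C>0$, and those in $\mathcal O,\Omega,\Theta$, depend only on $\nu$. The $M$-norm setting of [18] reduces to ours by the substitution $x\mapsto M^{1/2}x$.

Section 2 describes the framework. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 is a summary.

## 2 Framework of the algorithm

We use two assumptions.

**A1** $F(x_0)-\inf F\le\Delta$, and for some $\nu\in(0,1]$ and $L>0$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^{2\nu}\qquad\text{for all }x,y.$$

**A2** The convex function $h$ is $\chi$-Lipschitz.

The smoothness assumptions of [18] imply the inequality in A1 with $L=1/\gamma$. For every $\eta>0$ and $t\ge0$,
$$Lt^\nu=(\sqrt\eta)^{1-\nu}(L_\eta t)^\nu\le\max\{\sqrt\eta,L_\eta t\}.\tag{2.1}$$

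**Definition 2.1.** A *$\tau$-solution* of (1.2) is a point whose objective value exceeds the minimum by at most $\tau$.

An $(\bar\varepsilon,\hat\varepsilon)$-solution in the sense of [18] is a $\tau$-solution with $\tau=\bar\varepsilon+\hat\varepsilon$. We shall often use the optimality condition
$$\mathcal G(x,g,B)\in g+\partial h(\bar x).\tag{2.2}$$

**Lemma 2.1.**

(a) If $B\succeq\beta I$, then $\|\mathcal G_\beta(x)\|\le2\|\mathcal G_B(x)\|$. If $B\preceq\beta I$, then $\|\mathcal G_B(x)\|^2\le4\operatorname{cond}(B)\|\mathcal G_\beta(x)\|^2$.

(b) The map $\mathcal G(x,g,\beta I)$ is $\beta$-Lipschitz in $x$ and $1$-Lipschitz in $g$. Its norm is at most $\operatorname{dist}(0,g+\partial h(x))$.

(c) If $x^+$ is a $\tau$-solution of (1.2) with $v$ in place of $g$, then $\|x^+-\bar x\|_B\le\sqrt{2\tau}+\|v-g\|_{B^{-1}}$.

*Proof.* (a) Let $B_1\preceq B_2$ and $g_i=\mathcal G_{B_i}(x)$. By (2.2) and monotonicity of $\partial h$, we have $\langle g_1-g_2,B_2^{-1}g_2-B_1^{-1}g_1\rangle\ge0$. Hence
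$$\|g_1\|_{B_1^{-1}}^2\le\langle g_1,(B_1^{-1}+B_2^{-1})g_2\rangle\le2\|g_1\|_{B_1^{-1}}\|g_2\|_{B_1^{-1}},$$
and both claims follow.

(b) As a function of $x$, this map is the gradient of the Moreau envelope of $\langle g,\cdot\rangle+h$ with parameter $1/\beta$. This gives the first and third claims. The second follows because the proximal map is nonexpansive.

(c) This is Lemma 2.2 of [18]. Strong convexity places $x^+$ within $\sqrt{2\tau}$ of the exact solution for $v$, in the $B$-norm. Monotonicity of $\partial h$ places that solution within $\|v-g\|_{B^{-1}}$ of $\bar x$. □

Our gradient estimator is nested, as in [20], and is arranged on a binary tree, as in [3]. Its parameters are
$$J=\Big\lceil\frac{\log_2n}{\max\{1,2\nu\}}\Big\rceil,\qquad Z=\sum_{j=0}^{J-1}2^{j(\nu-1/2)},\qquad b_j=\lceil Z\,2^{j(\nu+1/2)}\rceil .$$

**Algorithm 2.1.** *Input:* $x_0$, $T$, and tolerances $\tau_t\ge0$. For $t=0,\dots,T-1$:

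1. If $2^J$ divides $t$, set $v_t=\nabla f(x_t)$. Otherwise $t$ is an odd multiple of some $2^j$ with $j<J$. In that case draw a multiset $\mathcal K$ of $b_j$ independent uniform indices and set
$$v_t=v_{t-2^j}+\frac1{b_j}\sum_{i\in\mathcal K}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-2^j})\big).$$
2. Choose $B_t\succ0$, using any information obtained so far. Let $x_{t+1}$ be a $\tau_t$-solution of (1.2) with data $(x_t,v_t,B_t)$.

*Output:* $x_R$, with $R$ uniform on $\{0,\dots,T-1\}$.

## 3 Upper bounds for smooth and weakly smooth $f$

### 3.1 Theoretical properties

Write $s_t=x_{t+1}-x_t$ and $e_t=v_t-\nabla f(x_t)$. For a random sequence $a$, put $[a]=(T^{-1}\sum_{t<T}\mathbb E\|a_t\|^2)^{1/2}$.

**Lemma 3.1.** Assume A1, and suppose that each $x_t$ is determined before the sample at time $t$ is drawn. Then Step 1 uses $\mathcal O(n+\omega_nT)$ component gradients in total, and $[e]^2\le\eta+L_\eta^2[s]^2$ for every $\eta>0$.

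*Proof.* Let $I_j$ be the set of odd multiples of $2^j$ in $[1,T-1]$, so that $|I_j|\le T/2^j$. The cost is at most $n+T(n2^{-J}+2Z^2+4)$. By the choice of $J$, this is $\mathcal O(n+\omega_nT)$.

For $t\in I_j$ with $j<J$, put
$$\xi_t=e_t-e_{t-2^j},\qquad m_t=2^{-j}\sum_{t-2^j\le i<t}\|s_i\|^2 .$$
The $\xi_t$ are martingale differences. Since $\|x_t-x_{t-2^j}\|\le2^j\sqrt{m_t}$, A1 and (2.1) give
$$\mathbb E\|\xi_t\|^2\le\frac{4^{j\nu}}{b_j}\big(\eta+L_\eta^2\,\mathbb Em_t\big).$$
Every error is a sum of distinct $\xi$'s, and $\xi_t$ occurs only in $e_t,\dots,e_{t+2^j-1}$. For fixed $j$, the windows defining the $m_t$ are disjoint. Orthogonality therefore gives
$$[e]^2\le(\eta+L_\eta^2[s]^2)\sum_{j<J}4^{j\nu}/b_j.$$
The last sum is at most $1$. □

The next lemma uses neither the finite-sum structure nor the form of $v_t$.

**Lemma 3.2.** Let the iterates follow Step 2 with $\kappa I\preceq B_t\preceq\bar\kappa I$, and let $F(x_0)-\inf F\le\Delta$. Suppose that, for some $\sigma\ge0$,
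$$\|\nabla f(x)-\nabla f(y)\|\le\sigma+\tfrac\kappa{16}\|x-y\|\ \text{ for all }x,y,\qquad [e]\le\sigma+\tfrac\kappa{16}[s]<\infty .$$
Then, with $\Xi=(\Delta+\sum_t\tau_t)/T$,
$$\mathbb E\|\mathcal G_{B_R}(x_R)\|^2\le20\bar\kappa\,\Xi+112(\bar\kappa/\kappa)\sigma^2 .$$

*Proof.* Comparing $x_{t+1}$ with $x_t$ in (1.2) gives
$$\langle v_t,s_t\rangle+h(x_{t+1})-h(x_t)\le\tau_t-\tfrac12\|s_t\|_{B_t}^2.$$
Thus
$$F(x_{t+1})-F(x_t)\le\tau_t-\tfrac12\|s_t\|_{B_t}^2+\big(\|e_t\|+\sigma+\tfrac\kappa{16}\|s_t\|\big)\|s_t\|.$$
Let $X^2=T^{-1}\sum_t\mathbb E\|s_t\|_{B_t}^2\ge\kappa[s]^2$. Averaging and the Cauchy–Schwarz inequality yield
$$\tfrac12X^2\le\Xi+\tfrac18X^2+2\sigma X/\sqrt\kappa\le\Xi+\tfrac14X^2+8\sigma^2/\kappa ,$$
so $X^2\le4\Xi+32\sigma^2/\kappa$. Now use $\|Bw\|^2\le\bar\kappa\|w\|_B^2$ and Lemma 2.1(c):
$$\mathbb E\|\mathcal G_{B_R}(x_R)\|^2\le\bar\kappa\Big(X+\sqrt{2\Xi}+\frac{[e]}{\sqrt\kappa}\Big)^2\le3\bar\kappa\Big(\big(\tfrac{17}{16}\big)^2X^2+2\Xi+\frac{\sigma^2}\kappa\Big).$$
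Substituting the bound on $X^2$ proves the lemma. □

The following theorem is our counterpart of Theorems 3.1 and 4.1 of [18].

**Theorem 3.1.** Assume A1. Let $\eta>0$ and $\kappa I\preceq B_t\preceq\bar\kappa I$ with $\kappa\ge16L_\eta$. Then Algorithm 2.1 uses $\mathcal O(n+\omega_nT)$ component gradients, and
$$\mathbb E\|\mathcal G_{B_R}(x_R)\|^2\le20\bar\kappa\,\frac{\Delta+\sum_t\tau_t}T+112\frac{\bar\kappa}\kappa\eta .$$
For $\nu=1$ the last term can be omitted.

*Proof.* By (2.1) and Lemma 3.1, Lemma 3.2 applies with $\sigma=\sqrt\eta$. If $\nu=1$, then $L_\eta=L$ and we let $\eta\downarrow0$. □

### 3.2 Subgradient method for the subproblem

We use weighted dual averaging; see [4] for this type of method.

**Lemma 3.3.** Assume A2 and $B\succeq\kappa I$. A $\tau$-solution of (1.2) can be computed from $\lceil8\chi^2/(\kappa\tau)\rceil$ subgradients of $h$.

*Proof.* Up to a constant, the objective is $q(y)=\frac12\|y-w\|_B^2+h(y)$ with $w=x-B^{-1}g$. Put $S_k=k(k+1)/2$ and $\bar p_0=0$, and iterate
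$$y_k=w-B^{-1}\bar p_{k-1},\qquad p_k\in\partial h(y_k),\qquad \bar p_k=S_k^{-1}\sum_{i\le k}ip_i .$$
Let $q_i\le q$ be obtained by linearizing $h$ at $y_i$ with slope $p_i$, and let $\Phi_k=\min\sum_{i\le k}iq_i$.

The point $y_k$ minimizes $\sum_{i<k}iq_i$. At $y_k$, the quadratic $\sum_{i\le k}iq_i$ therefore has value $\Phi_{k-1}+kq(y_k)$, gradient $k(p_k-\bar p_{k-1})$ and Hessian $S_kB$. Hence
$$\Phi_k\ge\Phi_{k-1}+kq(y_k)-4\chi^2/\kappa.$$
Since $\Phi_K\le S_K\min q$, summation and convexity give
$$q\Big(S_K^{-1}\sum_{k\le K}ky_k\Big)-\min q\le\frac{8\chi^2}{\kappa(K+1)}.\qquad\square$$

### 3.3 Complexity at an arbitrary scale

For large $\beta$ we add a doubling procedure in the spirit of recursive regularization [1]. For small $\beta$ we smooth $h$, as in [5], and refresh its gradient only occasionally.

**Theorem 3.2.** Assume A1, A2 and $\epsilon\le\min\{L_\epsilon\Delta,\chi^2\}$, and let $\beta>0$. An $\epsilon$-solution at scale $\beta$ can be computed with $\mathcal O(n+\omega_nL_\epsilon\Delta/\epsilon)$ component gradients together with either

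- $\mathcal O(\mathcal T(L_\epsilon))$ exact proximal calls, or
- $\mathcal O\big(\chi^2\epsilon^{-1}(\mathcal T(L_\epsilon)+\log^3(2+\beta/L_\epsilon))\big)$ subgradients of $h$.

*Proof.* Let $\eta=\epsilon/2000$.

*Case 1: $\mathcal T(L_\epsilon)=L_\epsilon\Delta/\epsilon$.* Run Algorithm 2.1 with
$$\kappa=16L_\eta,\qquad B_t=\kappa I,\qquad \tau_t=\eta/\kappa,\qquad T=\lceil\kappa\Delta/\eta\rceil .$$
Each step costs one proximal call or, by Lemma 3.3, $\mathcal O(\chi^2/\epsilon)$ subgradients. By Theorem 3.1, $r_0=\|\mathcal G_\kappa(x_R)\|$ satisfies $\mathbb Er_0^2\le152\eta$. If $\beta\le\kappa$, Lemma 2.1(a) finishes this case.

Otherwise put $y_0=x_R$, $g=\nabla f(y_0)$, $k=\lceil\log_2(\beta/\kappa)\rceil$ and $\beta_j=\min\{2^j\kappa,\beta\}$. For $j<k$, let $\bar y_j$ solve (1.2) with data $(y_j,g,\beta_jI)$, and compute $y_{j+1}$ with
$$\|y_{j+1}-\bar y_j\|\le\sqrt\eta/(k\beta_j).$$
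The tolerance $\eta/(2k^2\beta_j)$ suffices for this, so the $k$ steps cost $\mathcal O(k^3\chi^2/\epsilon)$ subgradients.

Let $r_j=\|\mathcal G(y_j,g,\beta_jI)\|$. By (2.2) and Lemma 2.1(b), $r_{j+1}\le r_j+2\sqrt\eta/k$. Hence
$$r_k\le r_0+2\sqrt\eta,\qquad\|y_k-y_0\|\le2(r_0+3\sqrt\eta)/\kappa.$$
By (2.1) and Lemma 2.1(b),
$$\|\mathcal G_\beta(y_k)\|\le r_k+\|\nabla f(y_k)-g\|\le2r_0+4\sqrt\eta .$$
The second moment of the right side is at most $1248\eta\le\epsilon$.

If exact proximal calls are available, return $\bar y_0$ instead. It satisfies $\|\mathcal G(\bar y_0,g,\beta I)\|\le r_0$ and $\|\bar y_0-y_0\|=r_0/\kappa$, so the same estimate holds.

*Case 2: $\mathcal T(L_\epsilon)<L_\epsilon\Delta/\epsilon$.* Let $\lambda=\min\{\sqrt\eta/(\beta\chi),\Delta/\chi^2\}$, and let $h_\lambda$ be the Moreau envelope of $h$. We have $h-\lambda\chi^2/2\le h_\lambda\le h$, and $\nabla h_\lambda$ is $1/\lambda$-Lipschitz. Moreover $p=\nabla h_\lambda(x)$ belongs to $\partial h(x-\lambda p)$. So $\phi=f+h_\lambda$ has initial gap at most $3\Delta/2$, and Lemma 2.1(b) gives
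$$\|\mathcal G_\beta(x)\|\le\|\nabla\phi(x)\|+\beta\lambda\chi\le\|\nabla\phi(x)\|+\sqrt\eta .\tag{3.1}$$

Set $\kappa=32\max\{L_\eta,1/\lambda\}$, $k=\lfloor\kappa\lambda/32\rfloor\ge1$ and $T=\lceil\kappa\Delta/\eta\rceil$. With $v_t$ from Step 1, iterate
$$x_{t+1}=x_t-(v_t+p_t)/\kappa .$$
Here $p_t$ approximates $\nabla h_\lambda(x_{k\lfloor t/k\rfloor})$ within $\sqrt\eta$, and it is recomputed only when $k$ divides $t$. Each such computation costs one proximal call with $B=I/\lambda$. Alternatively, by Lemma 3.3 with $\tau=\lambda\eta/2$, it costs $\mathcal O(\chi^2/\epsilon)$ subgradients.

The sequence $x_t-x_{k\lfloor t/k\rfloor}$ has $[\cdot]$-norm at most $k[s]$. By Lemma 3.1, the error $v_t+p_t-\nabla\phi(x_t)$ therefore has $[\cdot]$-norm at most
$$2\sqrt\eta+(L_\eta+k/\lambda)[s]\le2\sqrt\eta+\tfrac\kappa{16}[s].$$
Apply Lemma 3.2 to the pair $(\phi,0)$ with $\sigma=2\sqrt\eta$. It gives $\mathbb E\|\nabla\phi(x_R)\|^2\le478\eta$. By (3.1), $\mathbb E\|\mathcal G_\beta(x_R)\|^2\le958\eta\le\epsilon$.

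The vector $p_t$ is computed at most $2+64\Delta/(\lambda\eta)=\mathcal O(\mathcal T(L_\epsilon))$ times. The hypothesis of this case also gives $T=\mathcal O(L_\epsilon\Delta/\epsilon)$, and Lemma 3.1 bounds the number of component gradients. □

**Remark 3.1.** Theorem 4.1 of [18] measures stationarity with matrices of bounded condition number whose norms grow polynomially in $1/\epsilon$. By Lemma 2.1(a), Theorem 3.2 covers that criterion when $\beta$ is chosen above those norms.

## 4 Lower bounds for smooth and weakly smooth $f$

We allow any measurable randomized algorithm with access to three oracles:

- a gradient call returns $f(x)$ and $\nabla f(x)$;
- a subgradient call returns $h(x)$ and the whole set $\partial h(x)$;
- a proximal call returns the exact solution of (1.2), for any $x$, $g$ and $B\succ0$.

Our instances have $f_1=\dots=f_n=f$ and $x_0=0$.

We use several known devices: zero-chains and random rotations [6, 19], the splitting of a chain between two functions [2, 19], tilted max-affine functions [14], and a radial wall [7]. Li and Pan [12] combine tilted blocks with a coordinatewise monotone chain, as we also do. Two further difficulties arise here. The Hölder constant must not grow with the length of the chain. Also, by (2.2), stationarity must be excluded when $\nabla f$ and $\partial h$ are evaluated at different points, which are far apart if $\beta$ is small. Sections 4.1 and 4.2 deal with these in turn.

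### 4.1 A multiscale chain

Fix smooth, nonnegative, nondecreasing functions $a_1,a_2,a_3$ on $\mathbb R$ whose derivatives vanish outside $[-10,10]$, such that

- $a_1=0$ on $(-\infty,2]$ and $a_1=1$ on $[3,\infty)$;
- $a_2=0$ on $(-\infty,1]$, $a_2(2)\ge1$, and $a_2'\ge1$ on $[2,3]$;
- $a_3'\ge1$ on $[-2,6]$.

Let $r_s=2^{2s/(2+\nu)}$ and $A_0(y,z)=a_3(y)$. With $V_s=\sup A_s$, define recursively
$$\begin{aligned}A_s(u^1,u^2,t)={}&(1-a_1(\xi_1))A_{s-1}(u^1)+a_1(\xi_1)\big(V_{s-1}+A_{s-1}(u^2)\big)\\&+r_s\big(a_2(\xi_1)+a_2(\xi_2)\,a_3(t/r_s)\big),\end{aligned}\tag{4.1}$$
where $\xi_i$ is the last coordinate of $u^i$ divided by $r_{s-1}$.

The coordinates are ordered as written. Among them are $2^s$ pairs $(y_k,z_k)$, which come from the copies of $A_0$. The partial derivative of $A_s$ in a coordinate vanishes when that coordinate has modulus at least $10r_s$. For $y_k$ and $z_k$ it vanishes from modulus $10$ on.

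**Lemma 4.1.**

(a) $0\le A_s\le C2^s$ and $\nabla A_s\ge0$. The gradient is bounded, and it is $\nu$-Hölder with a constant $C$ independent of $s$.

(b) If $z_k$ and all later coordinates lie in $[-1,1]$, replacing them by zero does not change $A_s$.

(c) Suppose that all coordinates are at least $-2$, that the last one is at most $2r_s$, and that for each $k$ we have $y_k\le6$ or $z_k>2$. Then some partial derivative of $A_s$ is at least $1$.

*Proof.* All three parts are proved by induction, and the case $s=0$ is immediate.

(a) We have $V_s\le2V_{s-1}+Cr_s$ and $\sum_sr_s2^{-s}<\infty$, so $V_s\le C2^s$. The gradient of (4.1) is the sum of three nonnegative terms:

1. the vector $\big((1-a_1(\xi_1))\nabla A_{s-1}(u^1),\ a_1(\xi_1)\nabla A_{s-1}(u^2),\ 0\big)$;
2. a coordinate vector multiplied by $a_1'(\xi_1)\big(V_{s-1}+A_{s-1}(u^2)-A_{s-1}(u^1)\big)/r_{s-1}$;
3. the gradient of the second line of (4.1).

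Thus $\sup\|\nabla A_s\|\le\sup\|\nabla A_{s-1}\|+C2^s/r_s$. Since $2^s/r_s$ grows geometrically, $\sup\|\nabla A_s\|\le C2^s/r_s$.

Let $H_s$ be the Hölder constant of $\nabla A_s$, and compare two points at distance $\delta$. With the weight $a_1(\xi_1)$ frozen, the first term changes by at most $H_{s-1}\delta^\nu$. The change of that weight contributes at most $C(2^s/r_s)\min\{1,\delta/r_s\}$. So do the other two terms, because they are bounded by $C2^s/r_s$ and are $C2^s/r_s^2$-Lipschitz. Hence
$$H_s\le H_{s-1}+C2^sr_s^{-1-\nu}=H_{s-1}+C2^{-\nu s/(2+\nu)},$$
and the increments are summable.

(b) If $z_k$ belongs to $u^1$, then $\xi_1,\xi_2\le1$ and $A_s=A_{s-1}(u^1)$. If $z_k$ belongs to $u^2$, then $a_2(\xi_2)=0$, and the coordinates in question enter only through $A_{s-1}(u^2)$.

(c) There are four cases.

- If $\xi_1\le2$, then $a_1(\xi_1)=0$ and the induction hypothesis applies to $u^1$.
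- If $2<\xi_1<3$, the derivative in the last coordinate of $u^1$ is at least $a_2'(\xi_1)\ge1$.
- If $\xi_1\ge3$ and $\xi_2\le2$, then $a_1(\xi_1)=1$ and the hypothesis applies to $u^2$.
- If $\xi_1\ge3$ and $\xi_2>2$, the derivative in $t$ is $a_2(\xi_2)a_3'(t/r_s)\ge1$. □

### 4.2 The hard pair of functions

Fix $m=2^S$, a number $D\ge1$, and an integer $N$ such that
$$N\ge\min\{4K^2,m\},\qquad\text{where }K=100D.\tag{4.2}$$
Put $Y=D+10$ and $A=A_S$. We call the variables of $A$ *chain coordinates*. Between $y_k$ and $z_k$ we insert $N$ *decoy coordinates* $w_{k,1},\dots,w_{k,N}$. The full vector is $u\in\mathbb R^{\bar d}$. The smooth function will never reveal $z_k$, and subgradients of the convex function will reveal the decoys first.

**The convex function.** Define
$$\ell_{k,i}=y_k-\sqrt N\,w_{k,i}-1-\frac i{N+1}\quad(i\le N),\qquad \ell_{k,N+1}=o_k=y_k-z_k-2 .$$
Let
$$\mathcal A=\{\alpha\in[0,1]^m:\|\alpha\|\le2K\},\qquad\rho(v)=\max_{\alpha\in\mathcal A}\langle\alpha,v\rangle.$$
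The function $\rho$ is nondecreasing, and $\rho(v)=\rho(v_+)\ge\|v_+\|$. Set
$$h_1(u)=\max_{k\le m,\ i\le N+1}\rho(o_1,\dots,o_{k-1},\ell_{k,i},0,\dots,0),\qquad h_0=4h_1+\operatorname{dist}(\cdot,\mathcal W),$$
where $\mathcal W=\{u:z_k\le Y,\ w_{k,i}\ge-1/\sqrt N\text{ for all }k,i\}$. Note that $h_1\ge\rho(o)$.

**The smooth function.** We need three more scalar functions.

- $\vartheta(0)=0$ and $\vartheta'(t)=\min\{t_+,1\}$.
- $q$ is smooth, $0\le q'\le1$, $q=0$ on $(-\infty,2]$, and $q(z)=z-3$ on $[4,\infty)$.
- $\Gamma$ is smooth, $0\le\Gamma'\le1$, $\Gamma(t)=t$ for $t\le1$, and $\Gamma$ is constant on $[2,\infty)$.

Since $q(z)\ge z-3$, the numbers $t_k=y_k-q(z_k)-5$ satisfy $t_k\le o_k$. Define
$$P=\sum_k\vartheta(t_k),\qquad E=K^2\Gamma(P/K^2),\qquad W=\vartheta(\operatorname{dist}(\cdot,\mathcal V)),\qquad f_0=-A-E+W,$$
where $\mathcal V$ is the set on which all chain coordinates are at least $-1$. The term $E$ keeps pushing $y_k$ forward even when it is far ahead of $z_k$.

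Put $\pi_k=\Gamma'(P/K^2)\vartheta'(t_k)$. Then $\partial_{y_k}E=\pi_k$ and $\partial_{z_k}E=-\pi_kq'(z_k)$. Since $(\vartheta')^2\le2\vartheta$, and $\pi=0$ when $P\ge2K^2$, we always have $\pi\in\mathcal A$.

**Lemma 4.2.**

(a) The function $h_0$ is convex and $10\sqrt N$-Lipschitz, $h_0(0)=0$, and $h_0\ge E\ge0$.

(b) The gradient $\nabla f_0$ is bounded, and it is $\nu$-Hölder with constant $CD^{1-\nu}$.

(c) There is a finite $C_*$, depending on the construction, such that $\langle\nabla f_0(u),u'\rangle\ge-C_*$ whenever $\|u-u'\|\le D$.

*Proof.* (a) The function $h_1$ is the maximum of the compact family of affine functions
$$\sum_{l<k}\alpha_lo_l+\alpha_k\ell_{k,i},\qquad\alpha\in\mathcal A,\ k\le m,\ i\le N+1.\tag{4.3}$$
By (4.2), their gradients have squared norm at most $2\|\alpha\|^2+N\le3N$. This gives the Lipschitz bound. At the origin all $\ell_{k,i}$ are negative, so $h_0(0)=0$.

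To compare $h_0$ with $E$, let $v_k=\vartheta'(t_k)$. Then $\langle v,o\rangle\ge\sum_kv_kt_k\ge\max\{P,\|v\|^2\}$. If $\|v\|\le2K$, then $\rho(o)\ge P\ge E$. Otherwise the choice $\alpha=2Kv/\|v\|$ gives $\rho(o)\ge4K^2\ge E$.

(b) The function $W$ is the Moreau envelope of $\operatorname{dist}(\cdot,\mathcal V)$, so $\nabla W$ is bounded by $1$ and is $1$-Lipschitz. By separability, $\nabla P$ is $C$-Lipschitz, and $\|\nabla P\|^2\le4P$. Consequently
$$\nabla^2E=\Gamma'\nabla^2P+K^{-2}\Gamma''\nabla P\nabla P^{\mathsf T}$$
has norm at most $C$ almost everywhere. Also $\|\nabla E\|\le\sqrt2\|\pi\|\le3K$. Thus $\nabla E$ is $\nu$-Hölder with constant $CK^{1-\nu}$. Lemma 4.1(a) handles $A$.

(c) By (b), it suffices to take $u'=u$. The quantity $\langle\nabla A,u\rangle$ is bounded, because each partial derivative vanishes when its own coordinate is large. Convexity gives $\langle\nabla W,u\rangle\ge0$. Finally,
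$$\langle\nabla E,u\rangle=\sum_k\pi_k\big(t_k+5+q(z_k)-z_kq'(z_k)\big).$$
This is bounded, since $q(z)-zq'(z)$ is bounded and $\pi_k>0$ implies $0<t_k\le2K^2+1$. □

The next lemma is the central step.

**Lemma 4.3.** Let $\|u-u'\|\le D$, $p\in\partial h_0(u')$ and $\sigma\in[\frac12,1]$. If $g=\nabla f_0(u)+\sigma p$ has norm $\gamma\le\frac18$, then the last coordinate of $u$ exceeds $2$.

*Proof.* A prime on $y$, $z$ or $o$ denotes the value at $u'$. A subgradient of $h_1$ is a convex combination of gradients of active functions (4.3). We may therefore write
$$\sigma p=\sum_k\lambda_k\nabla o_k+\sum_k\sum_{i\le N}\lambda_{k,i}\nabla\ell_{k,i}+\mu,\qquad\mu\in\sigma\,\partial\operatorname{dist}(\cdot,\mathcal W)(u'),$$
with nonnegative coefficients. With $\Lambda_k=\sum_{i\le N}\lambda_{k,i}$, these satisfy $\sum_k\Lambda_k\le4$ and
$$\sum_k\lambda_ko_k'+\sum_k\sum_{i\le N}\lambda_{k,i}\ell_{k,i}(u')=4\sigma h_1(u')\ge2\rho(o').\tag{4.4}$$
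An active function puts no weight on a negative term, so $\lambda_k=0$ whenever $o_k'<0$.

The vector $\mu$ is supported on the $z$ and $w$ coordinates, with $\mu_{z_k}\ge0$ and $\mu_{w_{k,i}}\le0$. Also $\mu_{z_k}>0$ implies $z_k'\ge Y$. Put $\psi=\nabla A(u)-\nabla W(u)$, which is a sum of two nonnegative vectors. Then
$$\begin{aligned}g_{w_{k,i}}&=-\sqrt N\lambda_{k,i}+\mu_{w_{k,i}},\\ g_{y_k}&=-\psi_{y_k}-\pi_k+\lambda_k+\Lambda_k,\\ g_{z_k}&=-\psi_{z_k}+\pi_kq'(z_k)-\lambda_k+\mu_{z_k}.\end{aligned}\tag{4.5}$$
In all other coordinates $g=-\psi$. The first line gives $|\mu_{w_{k,i}}|\le|g_{w_{k,i}}|$. By the Cauchy–Schwarz inequality, it also gives $\|\Lambda\|\le\gamma$.

*Step 1: $u'\in\mathcal W$.* Suppose that $\mu_{z_k}>0$. Then $z_k\ge10$, so $\psi_{z_k}=0$ and $q'(z_k)=1$.

- If $y_k\ge10$, then $\psi_{y_k}=0$, and $g_{y_k}+g_{z_k}=\Lambda_k+\mu_{z_k}$.
- If $y_k<10$, then $y_k'<Y\le z_k'$. So $\lambda_k=0$ and $g_{z_k}\ge\mu_{z_k}$.

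In both cases $\mu_{z_k}\le|g_{y_k}|+|g_{z_k}|$. Hence $\|\mu\|\le\sqrt2\gamma<\frac12$. Outside $\mathcal W$ we would have $\|\mu\|=\sigma$, so $u'\in\mathcal W$.

*Step 2: $P(u)<K^2$.* The third line of (4.5) gives $\lambda_k\le\pi_k+\mu_{z_k}+|g_{z_k}|$. Since $\pi\in\mathcal A$,
$$\sum_k\lambda_ko_k'\le\rho(o')+3\gamma\|o'_+\|\le(1+3\gamma)\rho(o').$$
By Step 1, $\ell_{k,i}(u')\le y_k'\le o_k'+Y+2$ for $i\le N$. So the double sum in (4.4) is at most $\gamma\rho(o')+4(Y+2)$. Therefore $(1-4\gamma)\rho(o')\le4(Y+2)$, and
$$\|o'_+\|\le\rho(o')\le8(D+12)\le104D.$$
It follows that $\|o_+\|\le106D$ and $P(u)\le(106D)^2/2<K^2$. In particular, $\pi_k=\vartheta'(t_k)$.

*Step 3: conclusion.* Adding the last two lines of (4.5) gives
$$\psi_{y_k}+\psi_{z_k}+\pi_k(1-q'(z_k))=\Lambda_k+\mu_{z_k}-g_{y_k}-g_{z_k}.$$
The terms on the left are nonnegative. The vector on the right has norm at most $(1+2\sqrt2)\gamma\le4\gamma$. Hence $\|\psi\|\le5\gamma<1$, which has two consequences: $\|\nabla A(u)\|<1$ and $\|\nabla W(u)\|<1$. The second shows that all chain coordinates of $u$ exceed $-2$.

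Moreover, if $z_k\le2$, then $q(z_k)=q'(z_k)=0$. In that case $\vartheta'(y_k-5)=\pi_k<1$, so $y_k<6$. Lemma 4.1(c) now forces the last coordinate of $u$ to exceed $2r_S\ge2$. □

### 4.3 Complexity of randomized algorithms

Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=1$ on $(-\infty,3]$, $\zeta=0$ on $[4,\infty)$ and $|\zeta'|\le2$. For $U\in\mathbb R^{d\times\bar d}$ with orthonormal columns and a radius $R>0$, define
$$\tilde f(x)=\zeta(\|x\|/R)f_0(U^{\mathsf T}x),\qquad\tilde h(x)=\max\big\{h_0(U^{\mathsf T}x),\ 20\sqrt N(\|x\|-R)\big\}.\tag{4.6}$$

**Lemma 4.4.** There is an $R$, independent of $d$ and $U$, with the following properties.

(a) The gradient $\nabla\tilde f$ is $\nu$-Hölder with constant $CD^{1-\nu}$. The function $\tilde h$ is convex and $20\sqrt N$-Lipschitz. The gap of $\tilde f+\tilde h$ at the origin is at most $Cm$.

(b) Suppose that $\|x-x'\|\le D$ and that some $g\in\nabla\tilde f(x)+\partial\tilde h(x')$ has $\|g\|\le\frac1{20}$. Then $\|x\|<3R$, and the last coordinate of $U^{\mathsf T}x$ exceeds $2$.

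*Proof.* Take $R\ge\max\{2D,100C_*,V_S+2K^2\}$, and write $\zeta_R(x)=\zeta(\|x\|/R)$. For $\|x\|\le4R$ we have $|f_0(U^{\mathsf T}x)|\le5R$. Thus, in
$$\nabla\tilde f=\zeta_RU\nabla f_0+f_0\nabla\zeta_R,$$
the second term has norm at most $10$.

(a) The second term above and the function $\zeta_R$ are bounded. Their Lipschitz constants tend to zero as $R\to\infty$, uniformly in $d$ and $U$, and hence so do their Hölder constants. For large $R$, Lemma 4.2(b) therefore gives the first claim. The second is immediate. For the third, note that $\tilde f(0)+\tilde h(0)\le0$ and $\tilde f+\tilde h\ge-A-E+h_0\ge-V_S$.

(b) Let $u=U^{\mathsf T}x$ and $u'=U^{\mathsf T}x'$. If $\|x'\|>2R$, only the radial term of $\tilde h$ is active. Lemma 4.2(c) then gives $\langle g,x'\rangle/\|x'\|\ge20-10-0.01$, a contradiction.

So $\|x'\|\le2R$ and $\|x\|<3R$. For some $\sigma\in[0,1]$ and $p\in\partial h_0(u')$,
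$$g=U(\nabla f_0(u)+\sigma p)+20\sqrt N(1-\sigma)\,x'/\|x'\|,$$
where the last term can be present only if $\|x'\|\ge R$. Convexity gives $\langle p,u'\rangle\ge h_0(u')\ge0$. Taking the inner product with $x'/\|x'\|$ thus bounds the norm of the last term by $0.05+0.01$. Hence $\sigma\ge\frac12$ and $\|\nabla f_0(u)+\sigma p\|\le0.11$, and Lemma 4.3 applies. □

**Lemma 4.5.** For every $Q$ there is a dimension $d$ with the following property. Let an algorithm make at most $Q$ calls to the oracles of $(\tilde f,\tilde h)$, including $Q_p$ proximal calls and $Q_s$ subgradient calls, where always $Q_s+NQ_p<mN$. Then, for some $U$, with probability at least $\frac12$ its output $x$ satisfies $\|x\|>4R$ or $|(U^{\mathsf T}x)_{\bar d}|<1$.

*Proof.* Call a coordinate *small* if its modulus is below $\theta=\frac12(N+1)^{-2}$.

*Truncations.* Let $f^{[k]}$ be $f_0$ with $z_k$ and all later coordinates replaced by zero. It depends only on the coordinates up to $y_k$. For a position $p$, obtain $h^{[p]}$ from $h_0$ as follows. Delete each term $(k,i)$ of $h_1$ whose $\ell_{k,i}$ involves a coordinate after $p$, and delete the constraints of $\mathcal W$ on such coordinates. The following identities hold on a neighborhood of $u$.

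1. If $z_k$ and all later coordinates are small, then $f_0=f^{[k]}$.
2. If $p$ is the position of $w_{k,i}$, and the coordinates from $p$ on are small, then $h_0=h^{[p]}$.
3. If $p$ is the position of $z_k$, and the coordinates after $p$ are small, then $h_0=h^{[p]}$.

The first follows from Lemma 4.1(b) and the definitions of $E$ and $W$. In the other two, the deleted constraints are slack, and $\ell_{l,j}<0$ for all $l>k$ and all $j$. So every term $(l,j)$ with $l>k$ equals the term $(k,N+1)$. In the second identity we also have, for $j>i$,
$$\ell_{k,i}-\ell_{k,j}\ge\frac1{N+1}-2\sqrt N\theta>0.$$
Hence the deleted terms do not affect the maximum.

Define $\tilde f^{[k]}$ and $\tilde h^{[p]}$ from these truncations by (4.6). Near any point with $\|x\|>4R$, they agree with $\tilde f$ and $\tilde h$ without any smallness condition.

*A simulated run.* Draw $U$ uniformly, and number the decoys $1,\dots,mN$ in order. Keep a counter $j$, initially $1$, and let $k$ be the block containing decoy $j$. We answer the calls as follows, and attach to each a *test point* and a *test position*.

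- A gradient call is answered using $\tilde f^{[k]}$. The test point is the query, and the test position is that of decoy $j$.
- A subgradient call has the same test point and test position. It is answered using $\tilde h^{[p]}$, where $p$ is the position of decoy $j+1$. Then $j$ increases by one.
- A proximal call is answered using $\tilde h^{[p]}$, where $p$ is the position of $z_k$. The test point is the *answer*, and the test position is $p$. Then $j$ becomes $kN+1$.

We stop the simulation if the algorithm is about to exceed its budget. The counter stays at most $1+Q_s+NQ_p\le mN$, so the rules are well defined. The output is a final test point, and its test position is that of decoy $j$.

Consider a fixed test. Everything that happens up to the determination of its test point uses only the columns of $U$ up to its test position. Hence the event that this position equals $p$, and the test point on that event, are determined by the algorithm's random seed and the first $p$ columns. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d-\bar d$.

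Let $\mathcal E$ be the event that, for every test point $x$ with $\|x\|\le4R$, all coordinates of $U^{\mathsf T}x$ after the test position are small. The spherical cap bound and a union bound give
$$\Pr(\mathcal E^c)\le2(Q+1)\bar d\,\exp\Big(-\frac{(d-\bar d)\theta^2}{32R^2}\Big)\le\frac12$$
for large $d$.

On $\mathcal E$, identities 1 and 2 show that the simulated gradient and subgradient answers are correct. By identity 3, each simulated proximal answer is a local minimizer of the true subproblem. That subproblem is strongly convex, so this answer is correct too, whatever $B$ is. Thus the simulated and true runs coincide on $\mathcal E$.

The last coordinate comes after all decoys, so on $\mathcal E$ the output has the stated property. Averaging over $U$ completes the proof. □

We can now prove the main theorem.

**Theorem 4.1.** Let $\nu\in(0,1]$. There are $c,C>0$, depending only on $\nu$, for which the following holds. Let $L,\chi,\Delta,\epsilon,\beta>0$ satisfy $\chi^2\ge C\epsilon$ and $\mathcal T(L_{\epsilon,\beta})\ge C$, and let $Q$ be any positive integer. Then there is a dimension $d$ with this property. Consider any randomized algorithm on $\mathbb R^d$ that makes at most $Q$ calls, and whose numbers of proximal and subgradient calls always satisfy
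$$Q_p+\frac\epsilon{\chi^2}Q_s\le c\,\mathcal T(L_{\epsilon,\beta}).\tag{4.7}$$
There is an instance satisfying A1 and A2 on which, with probability at least $\frac12$, the output $x$ satisfies
$$\|\mathcal G_B(x)\|^2>4\epsilon\qquad\text{for every }B\succeq\beta I.$$
In particular, the output is not an $\epsilon$-solution at scale $\beta$.

*Proof.* Write $\mathcal T=\mathcal T(L_{\epsilon,\beta})$. Let $C_1m$ be the gap bound in Lemma 4.4(a), and let $c_0>0$ be a small constant. Choose a power of two $m\in(c_0\mathcal T/2,c_0\mathcal T]$, and set
$$a=40\sqrt\epsilon,\qquad r=\frac\Delta{C_1am},\qquad D=\max\Big\{1,\frac{2\sqrt\epsilon}{\beta r}\Big\},\qquad N=\Big\lfloor\frac{\chi^2}{800^2\epsilon}\Big\rfloor .$$
We fix $c_0$ first, and then take $C$ large and $c$ small. Note that
$$1/r\le40C_1c_0\sqrt\epsilon\,\mathcal T/\Delta.\tag{4.8}$$

We first check (4.2). If $\mathcal T\le2\chi^2/\epsilon$, then $m\le N$. Otherwise $\mathcal T\le2\beta\chi\Delta/\epsilon^{3/2}$. In that case (4.8) gives $D\le\max\{1,160C_1c_0\chi/\sqrt\epsilon\}$, and so $4K^2\le N$.

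Define
$$f(x)=ar\tilde f(x/r),\qquad h(x)=ar\tilde h(x/r).$$
The gap is at most $\Delta$, and $h$ has Lipschitz constant $20\sqrt Na\le\chi$. By (4.8), $1/r\le40C_1c_0L_{\epsilon,\beta}/\sqrt\epsilon$. Up to a factor depending only on $\nu$, the Hölder constant of $\nabla f$ is therefore at most
$$\sqrt\epsilon\,r^{-\nu}D^{1-\nu}=\max\Big\{\frac{\sqrt\epsilon}{r^\nu},\ \frac{\sqrt\epsilon}r\Big(\frac{2\sqrt\epsilon}\beta\Big)^{1-\nu}\Big\}\le\max\{(40C_1c_0)^\nu,\,80C_1c_0\}\,L .$$
Hence A1 and A2 hold when $c_0$ is small.

Each call for $(f,h)$ is equivalent to one call of the same type for $(\tilde f,\tilde h)$. For small $c$, (4.7) gives $Q_p+Q_s/N<m$. Choose $d$ and $U$ by Lemma 4.5.

Suppose that $\|\mathcal G_B(x)\|\le2\sqrt\epsilon$ for some $B\succeq\beta I$. Then $\|x-\bar x\|\le2\sqrt\epsilon/\beta\le Dr$. By (2.2), the vector $\mathcal G_B(x)/a$ belongs to $\nabla\tilde f(x/r)+\partial\tilde h(\bar x/r)$, and its norm is at most $\frac1{20}$. Lemma 4.4(b) shows that $\|x/r\|<3R$ and that the last coordinate of $U^{\mathsf T}x/r$ exceeds $2$. Lemma 4.5 excludes this with probability at least $\frac12$. □

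**Corollary 4.2.** Let $\nu=1$ or $\beta\ge L_\epsilon$. Suppose that $\chi^2\ge C\epsilon$ and $L_\epsilon\Delta\ge C\epsilon$. Consider randomized algorithms that find an $\epsilon$-solution at scale $\beta$ under A1 and A2 in every dimension, with a total number of calls bounded independently of the dimension.

(a) If $h$ is accessed through proximal calls, their optimal worst-case number is $\Theta(\mathcal T(L_\epsilon))$.

(b) If $h$ is accessed through subgradients, and $\log^3(2+\beta/L_\epsilon)\le\mathcal T(L_\epsilon)$, their optimal worst-case number is $\Theta(\chi^2\mathcal T(L_\epsilon)/\epsilon)$.

*Proof.* In both ranges $L_{\epsilon,\beta}=L_\epsilon$, because $L(L_\epsilon/\sqrt\epsilon)^{1-\nu}=L_\epsilon$. Now combine Theorems 3.2 and 4.1. □

**Remark 4.1.** For $\nu<1$ and fixed $\beta,L,\chi,\Delta$, our bounds do not match as $\epsilon\to0$. The number of proximal calls lies between $\Omega(\epsilon^{-(3-\nu)/2})$ and $\mathcal O(\epsilon^{-\min\{3/2,(1+\nu)/(2\nu)\}})$.

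**Remark 4.2.** For $\nu=1$ and $h=0$, Theorem 3.1 and Appendix F of [15] show that $\Omega(n+\sqrt nL\Delta/\epsilon)$ component gradients are necessary once $n$ and $L\Delta/\epsilon$ exceed universal constants. So for $\nu=1$, under these conditions and those of Corollary 4.2, the method of Theorem 3.2 is optimal in its use of $f$ and of $h$ simultaneously.

## 5 Summary

We have sharpened the complexity theory of [18] for smooth and weakly smooth finite sums with a Lipschitz convex term. For small $\epsilon$, the dimension-free number of proximal calls is now determined up to a constant at every scale when $\nu=1$, and at all scales $\beta\ge L_\epsilon$ when $\nu<1$. The same holds for subgradients, unless $\beta$ is so large that the additive logarithmic term dominates. In these ranges one proximal call, with any matrix, is worth $\Theta(\chi^2/\epsilon)$ subgradients in the worst case. The exact complexity for $\nu<1$ and $\beta<L_\epsilon$ remains open.
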